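\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{axiom}{Axiom}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}
\title{On the amplification of errors in multi-issue problems with crossed claims}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $m$ divisible resources shared by agents who each hold one claim against several of them, and ask how far the awards can move when the available amounts are slightly misstated. In the $\ell_1$ norm, the worst-case amplification factor of the constrained proportional awards rule is the Fibonacci number $F_{m+1}$. We prove that this is optimal: every Pareto efficient and consistent rule has a factor of at least $F_{m+1}$ for all sufficiently large $m$. Moreover, every other efficient, consistent and continuous rule that is non-manipulable by splitting has a factor of $m^{(1/2+o(1))m}$. This yields a characterization of the constrained proportional awards rule by its stability. Throughout, a resource that can meet all the claims on it is disregarded, also in reduced problems.
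\end{abstract}

\section{Introduction}\label{intro}

In a bankruptcy problem (O'Neill, 1982), a divisible resource falls short of the claims on it. Rules for such problems are usually compared through axioms, among which consistency (Young, 1987) and non-manipulability (de Frutos, 1999) have a prominent place; see Thomson (2019). Calleja et al.\ (2005) allow each agent to hold claims on several issues. In the problems with crossed claims of Acosta-Vega et al.\ (2021), each agent instead holds a single claim, and her award is charged to every issue in which she takes part.

Acosta-Vega et al.\ (2022) extend the proportional rule to crossed claims. They characterize their constrained proportional awards rule (CPA) by Pareto efficiency, equal treatment of equals, a guaranteed minimum award, consistency and non-manipulability by splitting. CPA exhausts the issues one after another, and each step works with what the earlier steps have left. An error in one available amount can therefore grow along the way, which cannot happen under the proportional rule for one issue. Is this a defect of CPA that a better extension would avoid?

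In this paper we show that, within consistent rules, it is not. Let $\Lambda_m(R)$ be the worst-case factor by which a rule $R$ amplifies errors in problems with $m$ issues. The benchmark is $\Lambda_m(CPA)=F_{m+1}$. Our main results are the following.
\begin{enumerate}
\item Every efficient and consistent rule has $\Lambda_m(R)\ge F_{m+1}$ for all sufficiently large $m$ (Theorem~\ref{optimal}). No symmetry, continuity or non-manipulability is assumed.
\item Every efficient, consistent, continuous and non-manipulable rule other than CPA has $\Lambda_m(R)=m^{(1/2+o(1))m}$ (Theorem~\ref{gap}). No such rule has an intermediate rate of growth.
\item Hence CPA is the only efficient, consistent and non-manipulable rule whose factor grows at most exponentially (Theorem~\ref{char}).
\end{enumerate}
Consistency is understood with the convention on discarded issues given in Sections~\ref{model} and~\ref{properties}.

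The closest earlier work concerns particular rules. CPA is weighted max-min fairness, with the claims serving as weights and as caps. Afek et al.\ (1999) showed that max-min fair rates can react exponentially to small changes. Fibonacci bounds for inverses of triangular matrices are also known (see Farber and Berman, 2015), so we regard the benchmark as a sharp form of known facts. Upper bounds by subdeterminants are standard for linear and separable convex programs (Cook et al., 1986; Hochbaum and Shanthikumar, 1990), and Kumabe and Yoshida (2024) study Lipschitz allocations in cooperative games. Our source of ill-conditioned matrices is Alon and Vu (1997). What is new here, to our knowledge, is that the lower bounds hold for \emph{every} rule satisfying the axioms, with no optimization problem assumed, and that they single out one rule.

The paper proceeds as follows. Section~\ref{model} gives the model and the amplification factor, which Section~\ref{cpa} computes for CPA. Section~\ref{properties} states the axioms and their first consequences. Section~\ref{characterization} contains the gap theorem and the characterization. Section~\ref{general} removes non-manipulability, and Section~\ref{conc} closes with open questions.

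\section{Problems with crossed claims and amplification of errors}\label{model}

A \emph{problem} is a tuple $P=(\I,N,E,c,\alpha)$. Here $\I$ and $N$ are finite sets of issues and claimants, with names in $\mathbb N$. The vector $E=(e_i)\in\mathbb R_+^{\I}$ lists the endowments, $c\in\mathbb R_{++}^N$ lists the claims, and $\alpha(j)\subseteq\I$ is the set of issues of claimant $j$. Let $A$ be the incidence matrix, whose column $a_j$ is the indicator of $\alpha(j)$.

An allocation $x$ is \emph{feasible} if $0\le x\le c$ and $Ax\le E$. It \emph{exhausts} issue $i$ if $(Ax)_i=e_i$. The \emph{ratio} of $j$ is $r_j=x_j/c_j$. Claimants with the same set of issues are \emph{homologous}. We write $u_j$ for unit vectors and $\|\cdot\|$ for the $\ell_1$ norm.

Acosta-Vega et al.\ (2022) discard every issue with $e_i\ge(Ac)_i$, since it restricts nothing. We build this into the definition: a \emph{rule} $R$ selects a feasible allocation $R(P)$ for every problem, and its selection does not change when such an issue is deleted.

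\begin{definition}
The \emph{amplification factor} of a rule $R$ is
\[
\Lambda_m(R)=\sup\frac{\|R(P)-R(P')\|}{\|E-E'\|}\in[0,\infty],
\]
where $P\ne P'$ range over the problems with at most $m$ issues that differ only in their endowments $E$ and $E'$. The rule is \emph{Lipschitz} if $\Lambda_m(R)<\infty$ for every $m$.
\end{definition}

The factor is nondecreasing in $m$. The number of claimants is unrestricted.

\section{The amplification factor of the constrained proportional awards rule}\label{cpa}

CPA raises the ratios of all claimants together from $0$ towards $1$. A claimant stops when one of her issues is exhausted or her claim is met. Call issue $i\in\alpha(j)$ a \emph{bottleneck} of $j$ if it is exhausted and none of its claimants has a higher ratio than $j$. The following is the usual criterion for max-min fairness (Bertsekas and Gallager, 1992).

\begin{lemma}\label{bottleneck}
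$CPA(P)$ is the only feasible allocation in which every claimant with ratio below $1$ has a bottleneck.
\end{lemma}
\begin{proof}
The issue that stops a claimant is a bottleneck for her. Suppose two allocations with ratios $r\ne r'$ have the property. Among the claimants with $r_j\ne r'_j$, take one minimizing $\min(r_j,r'_j)$, say with $r_j<r'_j$. Every claimant $k$ of her bottleneck under $r$ has $r_k\le r_j$, so $r'_k\ge r_k$ by minimality. The second allocation then exceeds the endowment of that issue.
\end{proof}

Let $F_1=F_2=1$ and $F_{h+2}=F_{h+1}+F_h$.

\begin{proposition}\label{fib}
$\Lambda_m(CPA)=F_{m+1}$ for every $m\ge1$.
\end{proposition}
\begin{proof}
Fix everything but $E$. A \emph{pattern} is a list of issues $i_1,\dots,i_k$ such that each group
\[
G_s=\{j: i_s\in\alpha(j),\ i_1,\dots,i_{s-1}\notin\alpha(j)\}
\]
is nonempty. A feasible allocation \emph{fits} the pattern if it exhausts these issues, gives the members of $G_s$ a common ratio that is nondecreasing in $s$, and pays everyone else in full. By Lemma~\ref{bottleneck}, such an allocation is the CPA allocation. Conversely, CPA fits the pattern that lists issues in their order of exhaustion, omitting those with empty groups.

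In an allocation that fits the pattern, the total awards $y_s$ of the groups satisfy
\[
y_s+\sum_{t<s}b_{st}\,y_t=e_{i_s},
\]
where $b_{st}\in[0,1]$ is the share of the total claim of $G_t$ held by claimants of $i_s$. Call the matrix of this system $B$. The endowments that admit the pattern form a closed polyhedron, on which CPA is affine and $\|\Delta x\|=\|\Delta y\|$. Finitely many such polyhedra cover all endowments. It therefore suffices to bound the norm of each column of $B^{-1}$.

Compute a column by forward substitution, starting from its diagonal entry $1$. Let $p$ and $q$ be the sums of the positive and negative parts of the entries found so far. The next entry lies in $[-p,q]$, so either $p$ grows by at most $q$, or $q$ grows by at most $p$. By induction, after $h$ entries we have $\max(p,q)\le F_h$ and $p+q\le F_{h+1}$. This proves the upper bound.

For the lower bound, take $m$ claimants with unit claims. Let issue $s$ be claimed by $s$ and by every $t<s$ of the opposite parity. If $0<x_1<\dots<x_m<1$ and $E=Ax$, then CPA selects $x$ by Lemma~\ref{bottleneck}. Now $A^{-1}u_1=(1,-F_1,F_2,-F_3,\dots)$ has norm $1+F_1+\dots+F_{m-1}=F_{m+1}$.
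\end{proof}

\section{Properties}\label{properties}

The first three axioms come from Acosta-Vega et al.\ (2022).

\begin{axiom}[PEFF]
\emph{Pareto efficiency}: no feasible $y\neq R(P)$ satisfies $y\ge R(P)$. Equivalently, every claimant who is not paid in full has an exhausted issue.
\end{axiom}

\begin{axiom}[CONS]
\emph{Consistency}: if $x=R(P)$ and $N'\subseteq N$, then $R$ selects $x|_{N'}$ in the reduced problem with claimants $N'$ and endowments $E-\sum_{j\notin N'}x_ja_j$.
\end{axiom}

We require CONS also when some issue of the reduced problem can meet all the remaining claims, and is thus discarded. This reading matters for our results. For instance, it excludes the rule that first serves claimants with a single issue, which Acosta-Vega et al.\ (2022) use to show that their minimum award axiom is needed.

\begin{axiom}[NMS]
\emph{Non-manipulability by splitting}: if a claimant is replaced by several claimants with her set of issues, one of whom keeps her name, and their claims add up to hers, then their awards add up to hers.
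\end{axiom}

CPA satisfies these three axioms, as Lemma~\ref{bottleneck} shows directly. By Proposition~\ref{fib}, it also satisfies the next two.

\begin{axiom}[CONT]
\emph{Continuity}: $R(P)$ is continuous in $E$.
\end{axiom}

\begin{axiom}[MA]
\emph{Moderate amplification}: there is a constant $K$ with $\Lambda_m(R)\le K^m$ for all $m$.
\end{axiom}

Many rules satisfy the first four axioms. One may maximize $\sum_jc_jv(x_j/c_j)$ for any continuous, strictly increasing and strictly concave $v$ on $[0,1]$. Here NMS follows from Jensen's inequality and CONT from the maximum theorem.

We now draw three consequences of the axioms. The first adapts a classical argument (see de Frutos, 1999).

\begin{lemma}\label{split}
Under CONS and NMS, homologous claimants have equal ratios. When a claimant is split, each piece gets her ratio and the other awards do not change. Renaming claimants does not change the awards.
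\end{lemma}
\begin{proof}
A split leaves the reduced problem of the other claimants unchanged, and hence their awards. The same is then true of the reverse operation, a merger.

Consider a class of homologous claimants with total claim $C$, and fix the rest of the problem. Any two ways of dividing $C$ among named claimants are linked by splits and mergers, so the total award $X$ of the class is the same for all of them. Likewise, the award $g_j(t)$ of a member $j$ with claim $t<C$ does not depend on how $C-t$ is divided. For $j\ne k$ and $t+t'<C$, NMS gives
\[
g_j(t+t')=g_j(t)+g_k(t')=g_k(t+t').
\]
So all the $g_j$ equal one nonnegative additive function, which must be linear. Its slope is $X/C$, and all three statements follow.
\end{proof}

The second is a form of independence of irrelevant alternatives. Lensberg (1987) derives that property from efficiency, consistency and continuity on general convex sets. With $0/1$ constraints we use splitting instead.

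\begin{lemma}\label{slack}
Let $R$ satisfy CONS, NMS and CONT, and let $x=R(P)$.
\begin{enumerate}
\item Deleting an issue that $x$ does not exhaust, or adding an issue whose constraint $x$ satisfies, does not change the selection.
\item If $Q$ has the same claimants and claims as $P$, $x$ is feasible in $Q$, and $R(Q)$ is feasible in $P$, then $R(Q)=x$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose $x$ does not exhaust issue $i$. Let $x(t)$ be the selection when $e_i$ is replaced by $t$, and let $T(t)$ be the set of issues it exhausts. We show that $x(t)=x$ for all $t\ge(Ax)_i$.

Split each claimant $j$ into $j$, with claim $\theta c_j$, and a newcomer, and let the newcomers leave. By Lemma~\ref{split} and CONS, the selection in the reduced problem is $\theta x(t)$. The endowment of each issue in $T(t)$ has been multiplied by $\theta$. Every other issue retains at least its positive surplus, so it is discarded once $\theta$ is small. If $i\notin T(t)$, what remains depends on $t$ only through $T(t)$.

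Thus $x(\cdot)$ takes finitely many values on the open set $\{t:i\notin T(t)\}$, and by CONT it is locally constant there. The set $\{t>(Ax)_i:x(t)=x\}$ is therefore nonempty, open and closed in $((Ax)_i,\infty)$. So it is the whole interval, and CONT gives the endpoint.

To delete an unexhausted issue, raise its endowment until it can be discarded. To add an issue, introduce it with an endowment above its total claim and then lower the endowment. This proves (1).

If $P$ and $Q$ have disjoint sets of issues, then (1) shows that both $x$ and $R(Q)$ are selected in the problem having all their issues. In particular, giving fresh names to the issues never changes the selection. This proves (2) in general.
\end{proof}

Under these axioms we can therefore place several problems side by side, after renaming claimants and issues. By CONS, the rule solves such a \emph{disjoint union} problem by problem.

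Call $d$ a \emph{feasible direction} in $P$ if $R(P)+\varepsilon d$ is feasible for all small $\varepsilon>0$. The third consequence rules out any feasible package of transfers from higher to lower ratios, even if none of its transfers is feasible alone.

\begin{lemma}\label{transfers}
Let $R$ satisfy PEFF, CONS, NMS and CONT, and let $r$ be the ratios of $x=R(P)$. Let $f_{jk}\ge0$, with $f_{jk}>0$ only if $r_j<r_k$. If $d=\sum_{j,k}f_{jk}(u_j-u_k)$ is a feasible direction, then $f=0$.
\end{lemma}
\begin{proof}
Suppose $f\neq0$, and call $(j,k)$ a pair if $f_{jk}>0$. Split each claimant who occurs in several pairs into one piece per pair. Ratios are preserved by Lemma~\ref{split}. The direction remains feasible, because receivers have ratios below $1$, donors have positive ratios, and the effect on each issue is unchanged. So we may assume that the pairs are disjoint. Choose $\varepsilon>0$ such that $y=x+\varepsilon d$ is feasible and $y_j/c_j<y_k/c_k$ for every pair.

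Define a problem $Q$ with the same claimants and claims, and with only the following issues. Each pair $(j,k)$ shares an issue with endowment $y_j+y_k=x_j+x_k$, and $j$ also has a private issue with endowment $y_j$. Each unpaired claimant $\ell$ has a private issue with endowment $x_\ell$. Then $x$ is feasible in $Q$.

Let $z=R(Q)$. By PEFF, $z_\ell=x_\ell=y_\ell$ for unpaired $\ell$. For a pair we have $z_j\le y_j$, so PEFF gives $z_k\ge y_k$. If $z_j<y_j$, the private issue of $j$ can be deleted by Lemma~\ref{slack}. Then $j$ and $k$ are homologous although $z_j/c_j<z_k/c_k$, contrary to Lemma~\ref{split}. Hence $z_j=y_j$, and so $z_k=y_k$. Thus $R(Q)=y$, and Lemma~\ref{slack} gives $y=x$, a contradiction.
\end{proof}

\section{Characterization}\label{characterization}

Call an invertible $0/1$ matrix $A$ \emph{balanced} if $p^{\top}A=(1,\dots,1)$ for some strictly positive vector $p$ of row weights. The key step is that one departure from CPA, in any problem and of any size, forces a rule to invert every balanced matrix.

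\begin{lemma}\label{invert}
Let $R\ne CPA$ satisfy PEFF, CONS, NMS and CONT, and let $A$ be a balanced matrix of order $m$. For $y\in(0,1)^m$, let $P(y)$ be the problem with incidence matrix $A$, unit claims and endowments $Ay$. Then $R(P(y))=y$ for all $y$ in some nonempty open set. Consequently, $\Lambda_m(R)\ge\max_i\|A^{-1}u_i\|$.
\end{lemma}
\begin{proof}
For a direction $d$, call $\|d^+\|$ its \emph{gain} and $\|d^-\|$ its \emph{loss}. Its \emph{gainers} and \emph{losers} are the claimants with $d_j>0$ and $d_j<0$.

Take $P_0$ with $R(P_0)\ne CPA(P_0)$. By Lemma~\ref{bottleneck}, some claimant $j$ has ratio $a<1$ and no bottleneck under $R(P_0)$. Let $L$ be the set of claimants with ratios above $a$. Every exhausted issue of $j$ has a claimant in $L$, and by PEFF there is such an issue. Hence $L\ne\varnothing$, and
\[
d^0=u_j-\sum_{k\in L}u_k
\]
is a feasible direction in $P_0$, with gain $1$ and loss $|L|$. Let $b>a$ be the least ratio in $L$.

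Since $A$ is invertible and $p>0$, there is $\eta>0$ such that $Ad\ge0$ implies $\sum_jd_j=p^{\top}Ad\ge\eta\|d\|$. A nonzero $d$ with $Ad\ge0$ therefore has a positive gain that is at least $1+\eta$ times its loss. Choose $H\ge1$ with $(1+\eta)^H\ge|L|$, and numbers $a=\rho_0<\rho_1<\dots<\rho_H=b$. We claim that one of the cubes $(\rho_{h-1},\rho_h)^m$ is the required open set.

Otherwise, for each $h=1,\dots,H$, the $h$th cube contains a point $y^h$ such that $x^h=R(P_h)\ne y^h$, where $P_h=P(y^h)$. The direction $y^h-x^h$ is feasible in $P_h$, and $A(y^h-x^h)\ge0$. Let $d^h$ be its positive multiple with gain $(1+\eta)^h$. Then
\begin{itemize}
\item the loss of $d^h$ is at most $(1+\eta)^{h-1}$;
\item its gainers have ratios $x^h_j<y^h_j<\rho_h$;
\item its losers have ratios $x^h_k>y^h_k>\rho_{h-1}$.
\end{itemize}

Arrange $d^0,d^1,\dots,d^H$ in a cycle, so that $d^H$ precedes $d^0$. The loss of each direction is at most the gain of its predecessor. Moreover, its losers have strictly higher ratios than the gainers of its predecessor. In the disjoint union of $P_0,\dots,P_H$, assign the loss of each direction to the gainers of its predecessor, in proportion to their gains, and drop the gains left over. Dropping gains preserves feasibility. We obtain a feasible direction made of transfers from higher to lower ratios, and there is at least one transfer because $L\ne\varnothing$. This contradicts Lemma~\ref{transfers}.

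For the last statement, compare $y$ and $y+\varepsilon A^{-1}u_i$ within the open set.
\end{proof}

Any invertible $0/1$ matrix can be balanced at a small cost.

\begin{lemma}\label{pad}
Let $M$ be an invertible $0/1$ matrix of order $k\le2^b$, where $b\ge1$ is an integer. There is a balanced matrix $A$ of order $k+3b$ such that $M^{-1}$ is a submatrix of $A^{-1}$.
\end{lemma}
\begin{proof}
Add rows and columns indexed by $(s,t)$, with $1\le s\le b$ and $t\in\{1,2,3\}$. Give each old row weight $2^{-b}$, and give row $(s,t)$ weight $2^{-s}$.

A column of $M$ has $\sigma$ ones for some $1\le\sigma\le2^b$. Write $1-\sigma2^{-b}=\sum_{s=1}^b\beta_s2^{-s}$ with $\beta_s\in\{0,1\}$, and put $\beta_s$ in row $(s,1)$ of that column. In column $(s,t)$, put ones in the rows $(s',1)$ with $s'<s$ and in the two rows $(s,t')$ with $t'\ne t$. This column has weight $(1-2^{1-s})+2\cdot2^{-s}=1$. All other new entries are zero.

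Every column now has weight $1$, and
\[
A=\begin{pmatrix}M&0\\ D&G\end{pmatrix},
\]
where $G$ is block triangular with $3\times3$ diagonal blocks of determinant $2$. So $A$ is invertible, and the upper left block of $A^{-1}$ is $M^{-1}$.
\end{proof}

Let $\chi(k)$ be the largest absolute value of an entry of the inverse of an invertible $0/1$ matrix of order $k$. Alon and Vu (1997) proved that $\chi(k)=k^{(1/2+o(1))k}$. For $m\ge13$, put
\[
\chi^*(m)=\chi\big(m-3\lceil\log_2m\rceil\big)=m^{(1/2+o(1))m}.
\]

\begin{theorem}\label{gap}
If $R\ne CPA$ satisfies PEFF, CONS, NMS and CONT, then
\[
\chi^*(m)\le\Lambda_m(R)\le m^{(m+1)/2}\qquad\text{for all }m\ge13.
\]
In particular, $\Lambda_m(R)=m^{(1/2+o(1))m}$, uniformly over these rules.
\end{theorem}
\begin{proof}
The lower bound follows from Lemmas~\ref{invert} and~\ref{pad}, with $b=\lceil\log_2m\rceil$ and $k=m-3b$.

For the upper bound we combine Lemma~\ref{transfers} with the sign-compatible decomposition used by Cook et al.\ (1986). Let $P$ and $P'$ have at most $m$ issues and differ only in their endowments. Put $x=R(P)$, $x'=R(P')$, $s=E-Ax$ and $s'=E'-Ax'$. The vector $v=(x'-x,\,s'-s)$ solves $Wv=E'-E$, where $W=(A\ \ I)$. Let $\mathcal C$ be the cone of vectors each of whose nonzero entries has the same strict sign as the corresponding entry of $v$.

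Suppose $Ww=0$ for some nonzero $w=(g,\sigma)\in\mathcal C$. Then $g\ne0$. For small $\varepsilon>0$, the vectors $(x,s)+\varepsilon w$ and $(x',s')-\varepsilon w$ lie coordinatewise between $(x,s)$ and $(x',s')$. So $g$ is a feasible direction in $P$, and $-g$ is one in $P'$. In the disjoint union of $P$ and $P'$, the direction $(g,-g)$ transfers $|g_j|$ from the copy of $j$ with the higher ratio to the copy with the lower ratio. This contradicts Lemma~\ref{transfers}.

Hence the polyhedron $\{w\in\mathcal C:Ww=E'-E\}$ is bounded, and $v$ is a convex combination of its vertices. Each vertex is supported on linearly independent columns of $W$. It therefore equals $B^{-1}(E'-E)$, padded with zeros, for an invertible $0/1$ matrix $B$ of order at most $m$. By Cramer's rule and Hadamard's inequality, the entries of $B^{-1}$ have absolute value at most $m^{(m-1)/2}$. Thus $\|x'-x\|\le\|v\|\le m^{(m+1)/2}\|E'-E\|$.
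\end{proof}

\begin{theorem}\label{char}
A rule satisfies PEFF, CONS, NMS and MA if and only if it is CPA.
\end{theorem}
\begin{proof}
CPA satisfies the four axioms. Conversely, MA implies CONT, and $\chi^*(m)$ eventually exceeds $K^m$ for every $K$. Apply Theorem~\ref{gap}.
\end{proof}

\begin{proposition}
None of the four axioms in Theorem~\ref{char} can be omitted.
\end{proposition}
\begin{proof}
Two of the examples are filling processes. Claimant $j$ starts from $g_j$, where $g$ is feasible, and her award grows at a constant speed $w_j>0$ until her claim is met or one of her issues is exhausted. The proofs of Lemma~\ref{bottleneck} and Proposition~\ref{fib} apply with $(x_j-g_j)/w_j$ in place of the ratio. One includes the set of fully paid claimants in the pattern, and lets $y_s$ be the amount that group $G_s$ receives above its starting amounts. For fixed speeds this gives
\begin{equation}\label{filling}
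\|\Delta x\|\le\|\Delta g\|+F_{m+1}\big(\|\Delta E\|+m\|\Delta g\|\big).
\end{equation}
\begin{itemize}
\item (No PEFF) Award zero to everyone.
\item (No NMS) Take $g=0$ and $w_j=1$. This is the constrained equal awards rule of Acosta-Vega et al.\ (2021). It satisfies PEFF and CONS, and MA by \eqref{filling}. It is not proportional on one issue.
\item (No CONS) Take $w=c$, and start from the guaranteed minimum awards
\[
g_j=c_j\min\big(\{1\}\cup\{e_i/(Ac)_i:i\in\alpha(j)\}\big).
\]
This rule satisfies PEFF and NMS. It satisfies MA by \eqref{filling}, since $\|\Delta g\|\le\|\Delta E\|$. Take three unit claims, and issues claimed by $\{1\}$, $\{1,2\}$ and $\{2,3\}$ with endowments $0$, $1$ and $3/2$. The rule selects $(0,5/8,7/8)$, whereas CPA selects $(0,3/4,3/4)$.
\item (No MA) Minimize $\sum_j(c_j-x_j)^2/c_j$. This rule satisfies PEFF, CONS and NMS. Take three unit claims, and issues claimed by $\{1,3\}$ and $\{2,3\}$ with unit endowments. The rule selects $(2/3,2/3,1/3)$, whereas CPA awards $1/2$ to each claimant.
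\end{itemize}
Each example differs from CPA and satisfies the other three axioms.
\end{proof}

\section{Optimality among all efficient and consistent rules}\label{general}

A rule that violates NMS may use the sizes of the claims, or the names of the claimants, in any way. We remove this freedom by breaking each claim into many small fragments with random names. The idea is suggested by the convergence of the random arrival rule to the proportional rule under replication (Chun and Thomson, 2005).

Let $P$ be a problem with total claim $C$, and let $k\ge C$ be a positive integer. Independently, each name in $\{1,\dots,k^2\}$ becomes a \emph{fragment} of $j$ with probability $c_j/k$, for each $j\in N$, and is absent otherwise. A fragment of $j$ is a claimant with claim $1$ and set of issues $\alpha(j)$. Apply $R$ to the fragments with endowments $kE$. Let $X^k_j$ be the total award of the fragments of $j$, divided by $k$.

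The number $n_j$ of fragments of $j$ has mean $kc_j$ and variance at most $kc_j$. In particular, $R^k(P)=\Ex X^k$ is feasible in $P$.

\begin{lemma}\label{fragment}
Let $R$ be a Lipschitz rule satisfying PEFF and CONS, and let $\mathcal U$ be a free ultrafilter on $\mathbb N$. Then $\bar R(P)=\lim_{\mathcal U}R^k(P)$ is a rule satisfying PEFF, CONS and NMS, and $\Lambda_m(\bar R)\le\Lambda_m(R)$ for every $m$.
\end{lemma}
\begin{proof}
Let $P$ have $m$ issues, and put $\lambda=\Lambda_m(R)$ and $\bar x=\bar R(P)$. The allocation $\bar x$ is feasible.

We first show that $X^k$ is concentrated. Consider two realizations that differ in the status of one name. Let that claimant, where present, leave with her award. The two reduced problems have the same claimants, and their endowments differ by at most $1$ in each issue. By CONS, the two values of $kX^k_j$ differ by at most $D=m\lambda+1$.

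The Efron--Stein inequality (Boucheron et al., 2013, Theorem 3.1) bounds the variance of a function of independent variables by half the sum of the expected squared changes caused by resampling one variable. Resampling a name changes its status with probability at most $2C/k$. Therefore $\operatorname{Var}(kX^k_j)\le kCD^2$, and
\begin{equation}\label{concentration}
\lim\nolimits_{\mathcal U}\Ex\|X^k-\bar x\|=0.
\end{equation}
We now check each requirement.
\begin{itemize}
\item \emph{Discarded issues.} Suppose $e_i\ge(Ac)_i$, and let $Z$ be the number of fragments claiming $i$. Raise the endowment $ke_i$ to $\max(ke_i,Z)$, after which the issue can be deleted. The expected change in $X^k$ is at most $\lambda\,\Ex(Z-ke_i)^+/k\le\lambda\sqrt{C/k}$. So deleting $i$ does not change $\bar R(P)$, and $\bar R$ is a rule.

\item \emph{Amplification.} Use the same fragments for two vectors of endowments. In every realization $\|\Delta X^k\|\le\lambda\|\Delta E\|$. Take expectations and limits.

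\item \emph{NMS.} Splitting $j$ only divides her fragments among the pieces. It changes neither the law of the problem given to $R$ nor the law of the total award of those fragments.

\item \emph{PEFF.} Suppose $\bar x_j<c_j$ and $\bar x$ exhausts no issue of $j$. By \eqref{concentration} and the concentration of $n_j/k$, for some $k$ there is a realization with $kX^k_j<n_j$ in which no issue of $j$ is exhausted. Some fragment of $j$ then violates PEFF for $R$.

\item \emph{CONS.} Let $N'\subseteq N$, and let $P'$ be the reduced problem, with endowments $E'=E-\sum_{j\notin N'}\bar x_ja_j$. The fragments of the members of $N'$ have the law used to define $R^k(P')$. Let $Y^k$ be their normalized total awards when $R$ is applied to them alone with endowments $kE'$, so that $\Ex Y^k=R^k(P')$. By CONS for $R$, the vector $X^k|_{N'}$ arises from the same fragments with endowments $k(E-\sum_{j\notin N'}X^k_ja_j)$. Hence
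\[
\big\|X^k|_{N'}-Y^k\big\|\le m\lambda\,\|X^k-\bar x\|,
\]
and \eqref{concentration} gives $\bar R(P')=\bar x|_{N'}$.\qedhere
\end{itemize}
\end{proof}

\begin{theorem}\label{optimal}
Every rule $R$ satisfying PEFF and CONS has
\[
\Lambda_m(R)\ge F_{m+1}=\Lambda_m(CPA)\qquad\text{for all sufficiently large }m.
\]
If $R$ is also Lipschitz, this holds for all $m\ge m_0$, where $m_0$ is an absolute constant, and at least one of the following is true:
\begin{enumerate}
\item $R^k(P)\to CPA(P)$ for every problem $P$, and $\Lambda_m(R)\ge F_{m+1}$ for every $m\geq1$;
\item $\Lambda_m(R)\ge\chi^*(m)$ for every $m\ge13$.
\end{enumerate}
\end{theorem}
\begin{proof}
If $R$ is not Lipschitz, then $\Lambda_m(R)=\infty$ for all large $m$. Suppose it is Lipschitz. The rules $\bar R$ of Lemma~\ref{fragment} are then Lipschitz, so they satisfy CONT.

If $\bar R=CPA$ for every free ultrafilter, then each bounded sequence $R^k(P)$ converges to $CPA(P)$, and Proposition~\ref{fib} gives (1). If $\bar R\ne CPA$ for some ultrafilter, Theorem~\ref{gap} gives (2). Finally, choose $m_0\ge13$ such that $\chi^*(m)\ge F_{m+1}$ for all $m\ge m_0$.
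\end{proof}

Without NMS, the optimum is not unique. By \eqref{filling}, the constrained equal awards rule also has a factor of at most $F_{m+1}$. However, Theorem~\ref{optimal} shows that every rule satisfying PEFF, CONS and MA converges to CPA when claims are finely fragmented.

\section{Conclusions}\label{conc}

With one issue, the proportional rule does not amplify errors at all. With crossed claims, no efficient and consistent rule avoids exponential amplification in the worst case, and CPA attains the least possible factor once the number of issues is large. If continuity and non-manipulability by splitting are also required, every alternative has a factor of $m^{(1/2+o(1))m}$. Stability can thus replace both the guaranteed minimum award and equal treatment of equals in the characterization of CPA.

Two questions remain open. We have not determined the least admissible $m_0$ in Theorem~\ref{optimal}, so a consistent rule might do better than CPA for a small number of issues. Nor do we know whether an efficient rule that gives up consistency can have a factor polynomial in $m$.

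\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Acosta-Vega, R.K., Algaba, E., S\'anchez-Soriano, J. (2021). Multi-issue bankruptcy problems with crossed claims. \emph{Annals of Operations Research} 318 (online 2021).

Acosta-Vega, R.K., Algaba, E., S\'anchez-Soriano, J. (2022). On proportionality in multi-issue problems with crossed claims. arXiv:2202.09877.

Afek, Y., Mansour, Y., Ostfeld, Z. (1999). Convergence complexity of optimistic rate-based flow-control algorithms. \emph{Journal of Algorithms} 30.

Alon, N., Vu, V.H. (1997). Anti-Hadamard matrices, coin weighing, threshold gates and indecomposable hypergraphs. \emph{Journal of Combinatorial Theory A} 79.

Bertsekas, D., Gallager, R. (1992). \emph{Data Networks}, 2nd ed. Prentice Hall.

Boucheron, S., Lugosi, G., Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

Calleja, P., Borm, P., Hendrickx, R. (2005). Multi-issue allocation situations. \emph{European Journal of Operational Research} 164.

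Chun, Y., Thomson, W. (2005). Convergence under replication of rules to adjudicate conflicting claims. \emph{Games and Economic Behavior} 50.

Cook, W., Gerards, A.M.H., Schrijver, A., Tardos, \'E. (1986). Sensitivity theorems in integer linear programming. \emph{Mathematical Programming} 34.

de Frutos, M.A. (1999). Coalitional manipulations in a bankruptcy problem. \emph{Review of Economic Design} 4.

Farber, M., Berman, A. (2015). A contribution to the connections between Fibonacci numbers and matrix theory. \emph{Involve} 8.

Hochbaum, D.S., Shanthikumar, J.G. (1990). Convex separable optimization is not much harder than linear optimization. \emph{Journal of the ACM} 37.

Kumabe, S., Yoshida, Y. (2024). Lipschitz continuous allocations for optimization games. arXiv:2405.11889.

Lensberg, T. (1987). Stability and collective rationality. \emph{Econometrica} 55.

O'Neill, B. (1982). A problem of rights arbitration from the Talmud. \emph{Mathematical Social Sciences} 2.

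Thomson, W. (2019). \emph{How to Divide When There Isn't Enough}. Cambridge University Press.

Young, H.P. (1987). On dividing an amount according to individual claims or liabilities. \emph{Mathematics of Operations Research} 12.
\par}

\end{document}
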